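# The Stability Frontier of Retraining with Durable Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**

When allocations are durable, a retrained model learns from the consequences of all its predecessors. Livdan, Maciel, and Schürhoff (2026) show that large panels are stable strictly below a population frontier. They conjecture the limit of the Lyapunov exponent and leave open what happens at and above the frontier. We prove their conjecture and, except where two competing growth rates coincide, compute the $1/n$ correction for a panel of size $n$. The correction is strictly negative at the frontier. Large panels are therefore stable up to and including the frontier, while above it the estimated slope diverges exponentially almost surely. At the frontier, the stationary slope divided by $n$ has an inverse gamma limit with infinite mean. We also extend their structure theorem to durable allocations and show that offsetting feedback can then reverse rankings.

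&nbsp;

A lender that refits its scoring model on the same borrowers each year is partly fitting its own earlier decisions. Last year's score financed equipment that still supports repayment, and the new regression credits that effect to the borrower's current characteristics. A steeper score produces more unequal capital, which produces a steeper score. Whether this process settles down depends on the strength of the feedback and on the sampling error in each regression.

Livdan, Maciel, and Schürhoff (2026), henceforth LMS, model this loop. Their structure theorem treats feedback that lasts one period. If the feedback slope stays uniformly below one, the stable predictor is unique and increasing in the posterior mean of the fundamental. For durable linear feedback with gain $k$, they derive a population frontier $k_c\le1$. On a panel of $n$ units, stability is governed by a top Lyapunov exponent $\gamma_n$, and their Theorem 9 shows that

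$$\limsup_{n\to\infty}\gamma_n\le\log\max\{\mu,\delta\}.$$

Here $\delta$ is the survival rate of capital and $\mu$ is a population growth factor that equals one at $k_c$. Their Conjecture 1 asserts that $\gamma_n$ converges to this bound. They also leave open the critical case $k=k_c$, and whether a positive exponent makes the retrained model itself diverge.

Our main result proves the conjecture and sharpens it. When $\mu>\delta$, a region that contains the frontier,

$$\gamma_n=\log\mu-\frac{c}{n-1}+O(n^{-3/2}\log^3n).$$

We give $c$ in closed form and show that it is always positive. When $\mu<\delta$, the correction has the same order and the opposite sign. The formulas match the simulations of LMS without fitted parameters.

For every panel size, we then show that a causal stationary solution exists exactly when $\gamma_n<0$, and that the slope diverges at rate $\gamma_n$ when $\gamma_n>0$. Together these results settle the large-panel phase diagram: retraining is stable if and only if $k\le k_c$. We also obtain the limiting stationary distribution in a window of width $1/n$ around the frontier.

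The same frontier governs nonlinear feedback in the population. Existence and uniqueness of the stable predictor survive durability once the bound of one is replaced by $k_c$. In the Gaussian economy, rankings are preserved under reinforcing feedback but can be reversed under offsetting feedback.

**Related literature.** The model, the frontier, and the conjecture are due to LMS, which is the closest earlier work. Performative stability originates with Perdomo et al. (2020), and its stateful form with Brown et al. (2022). Recent work treats affine population retraining (Hardt, 2026), spectral conditions with several learners (Mahrous and Di Pietro, 2026), and no-regret learning in stateful environments (Farina and Perdomo, 2026). To our knowledge, none determines the growth rate generated by repeated estimation on a fixed panel.

Our lower bound joins long matrix products across a short random stretch, at a controlled cost in expected log norm. This idea comes from work on the stochastic stability of Lyapunov exponents, especially Froyland et al. (2015), following Ledrappier and Young (1991). Those papers add independent, absolutely continuous noise to the matrices. Here the randomness is serially dependent, it moves only $n-1$ parameters of an $n\times n$ matrix, and the dimension grows. We control the cost with the inequality of Carbery and Wright (2001). The $1/n$ term is a weak-disorder expansion in the tradition of Derrida and Gardner (1984) and Schulz-Baldes (2004).

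Brandt (1986) shows that a negative exponent suffices for stationarity, and Bougerol and Picard (1992) prove a converse for irreducible i.i.d. recurrences. The panel coefficients are not i.i.d., so we adapt the Lyapunov-equation argument of linear systems theory. Inverse gamma limits for scalar i.i.d. perpetuities appear in Dufresne (1990) and Boenkost and Kersting (2021). Our limit concerns a dependent recurrence of growing dimension.

## 1 Stable Predictors under Durable Feedback

This section derives the population frontier for a general feedback response. All proofs are in Appendix A.

### 1.1 Setup

A unit has a stationary sequence of fundamentals $\theta_t$, features $X_t$ in a Polish space, and shocks $\varepsilon_t$. Fundamentals and shocks are square integrable, and $\mathbb E[\varepsilon_t\mid X_t]=0$. Write $u(X_t)=\mathbb E[\theta_t\mid X_t]$. Under a score $m$ and a differentiable response $f$, the outcome is

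$$y_t=\theta_t+f(m(X_t))+\sum_{j\ge1}\delta^j\big[f(m(X_{t-j}))-\mathbb Ef(m(X_0))\big]+\varepsilon_t,\qquad 0\le\delta<1 .$$

Inherited effects are centered, as capital is in LMS. On the space $L^2$ of functions of the feature, define

$$\mathcal Kg=g+\sum_{j\ge1}\delta^j\big(\mathbb E[g(X_{t-j})\mid X_t]-\mathbb Eg\big),\qquad k_c=\inf_{\mathcal Kg\ne0}\frac{\langle g,\mathcal Kg\rangle}{\|\mathcal Kg\|^2}.$$

A predictor is *stable* if $f(m)\in L^2$ and $m=u+\mathcal Kf(m)$.

In the *Gaussian economy* of LMS, $\theta_t$ is a centered Gaussian AR(1) process with coefficient $\phi\in[0,1)$ and variance $\rho\in(0,1]$. The feature adds independent Gaussian white noise of variance $\bar\rho=1-\rho$, so its variance is normalized to one. The shock is independent Gaussian white noise of variance $\sigma_\varepsilon^2$. Then $u(x)=\rho x$, and the feature autocorrelations are $r_0=1$ and $r_j=\rho\phi^j$ for $j\ge1$.

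### 1.2 The structure theorem

**Theorem 1** (Structure with durable allocations)**.** *Let $\bar k=\sup_sf'(s)$.*

*(i) For every stationary feature process, $k_c\ge1-\delta$. If $\bar k<k_c$, there is a unique stable predictor $m^*$.*

*(ii) In the Gaussian economy,*

$$k_c=\Big(\sum_{j\ge0}\delta^jr_j\Big)^{-1}=\frac{1-\delta\phi}{1-\delta\phi\bar\rho},$$

*and no stable predictor exists for $f(s)=k_cs$. If $f$ is nondecreasing and $\bar k<k_c$, then $m^*=\Phi(u)$, where all difference quotients of $\Phi$ lie in $[1,(1-\bar k/k_c)^{-1}]$.*

*(iii) There are a Gaussian economy and a bounded nonincreasing $f$ for which $m^*$ is not monotone in $u$.*

At $\delta=0$, we have $\mathcal K=I$ and $k_c=1$, and part (i) is the existence and uniqueness statement in Theorem 1 of LMS. Part (iii) shows that their ranking conclusion needs an extra condition once effects persist. A patient with higher current risk may have received more treatment in the past, by enough to reverse the order of predicted outcomes.

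## 2 The Large-Panel Frontier

We now take linear feedback in the Gaussian economy and let the modeler estimate the slope from a finite panel.

### 2.1 Setting

There are $n\ge2$ independent units. Given the slope $\lambda_t$, capital and outcomes are

$$K_{i,t}=\delta K_{i,t-1}+k\lambda_t(X_{i,t}-\bar X_t),\qquad y_{i,t}=\theta_{i,t}+K_{i,t}+\varepsilon_{i,t}.$$

The next slope $\lambda_{t+1}$ comes from cross-sectional OLS with an intercept. This is the model in Section 4 of LMS, after a change of units that affects neither the slope nor the exponent. We maintain $k>0$, $0<\delta<1$, and nondegenerate regression noise, $\rho\bar\rho+\sigma_\varepsilon^2>0$. If $k\delta=0$, the coefficient matrices are triangular and the conjectured formula holds exactly for every $n$.

Put $N=n-1$. Express each demeaned cross-section in an orthonormal basis of $\mathbb 1^\perp$ and divide by $\sqrt N$. Call the resulting feature and capital vectors $x_t,z_t\in\mathbb R^N$. The coordinates of $\sqrt Nx_t$ are independent copies of $X_t$. The state $W_t=(\lambda_t,z_{t-1}')'$ satisfies

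$$W_{t+1}=B_tW_t+g_te_1,\qquad B_t=\begin{pmatrix}k&\delta x_t'/|x_t|^2\\ kx_t&\delta I\end{pmatrix},\tag{1}$$

where $g_t$ is the OLS slope of $\theta_{i,t}+\varepsilon_{i,t}$ on $X_{i,t}$. The initial state $W_1$ is nonanticipative: it depends only on primitives through date zero and on independent randomization.

With the Euclidean operator norm, define

$$P_{t,s}=B_{t-1}\cdots B_s,\qquad \Lambda_m=\mathbb E\log\|P_{m+1,1}\|,\qquad \gamma_n=\lim_{m\to\infty}\frac{\Lambda_m}m=\inf_{m\ge1}\frac{\Lambda_m}m,$$

where $P_{s,s}=I$. Let $\mu$ be the larger root of

$$\mu^2-(k+\delta\phi)\mu+k\delta\phi\bar\rho=0.\tag{2}$$

The smaller root is at most $\delta\phi$, and the polynomial equals $(1-\delta\phi)(1-k/k_c)$ at one. Hence $\mu-1$ has the sign of $k-k_c$. Throughout, $C$ denotes constants that depend on the primitives but not on $n$ or on dates.

### 2.2 Alignment of successive blocks

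The obstacle identified by LMS is that one block of updates may expand a direction that the next block contracts. Two intervening feature draws make a severe loss of this kind unlikely.

**Lemma 1** (Alignment)**.** *Let $A_1$ and $A_2$ be conformable random matrices that are functions of $\{x_i:i\ne t,t+1\}$. For every $s>0$,*

$$\Pr\big(\|A_1B_{t+1}B_tA_2\|<s\|A_1\|\|A_2\|\big)\le Cn\,s^{1/6}.$$

**Proposition 1** (Finite blocks determine the exponent)**.** *For all $n\ge2$ and $m\ge0$,*

$$m\gamma_n\le\Lambda_m\le m\gamma_n+C\log n.$$

*For even $m\ge2$ and a fixed unit vector $v$, both $Z=\log\|P_{m+1,1}\|$ and $Z=\log|P_{m+1,1}v|$ satisfy $|\mathbb EZ-m\gamma_n|\le C\log n$ and $\mathbb EZ^2\le Cm^2\log^2n$.*

The loss does not grow with the block length. We can therefore read the exponent from a block of about $n^2$ dates, over which all sample correlations stay close to their population values with overwhelming probability.

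### 2.3 The limit and its first correction

Write $\bar\phi=1-\phi^2$. For $\mu>\delta$, set

$$q=\frac\delta\mu,\quad a=\frac{q\phi}{1-q\phi},\quad v_q=\frac{q^2}{1-q^2},\quad v_\phi=\frac{\phi^2}{\bar\phi},\quad M=1+\rho a(2+a),\quad \omega=\frac{1+\rho a}M,$$

and define

$$\sigma^2=\frac{v_q(1+2\rho a)^2+4\rho^2\bar\rho^2a^2v_\phi+\rho(2-3\rho)a^2+2\rho^2(1-2\rho)a^3}{M^2},\tag{3}$$

$$b=\frac{2\rho^2\bar\rho a^2v_\phi[\bar\rho+(a+\rho)\bar\phi]}{M(M+\bar\rho a\bar\phi)},\qquad c=\frac{\sigma^2}2-b.\tag{4}$$

For $\mu<\delta$, set $\tilde h=k/\delta$ and

$$A=\begin{pmatrix}\tilde h&\phi\\ \rho\tilde h&\phi\end{pmatrix},\quad \Omega=\begin{pmatrix}1-\rho\phi^2&\rho\bar\phi\\ \rho\bar\phi&\rho\bar\phi\end{pmatrix},\quad \Sigma=\sum_{j\ge0}A^j\Omega (A')^j,\quad \tilde c=\tilde h\phi\Sigma_{12}+\frac{\tilde h^2}2\Sigma_{11}.$$

The series converges because $A$ has spectral radius $\mu/\delta$.

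**Theorem 2** (The large-panel Lyapunov exponent)**.** *As $n\to\infty$, $\gamma_n\to\log\max\{\mu,\delta\}$. Moreover:*

*(i) If $\mu>\delta$, then $c>0$ and, locally uniformly in $k$,*

$$\gamma_n=\log\mu-\frac c{n-1}+O(n^{-3/2}\log^3n).$$

*(ii) If $\mu<\delta$, then $\tilde c>0$ and*

$$\gamma_n=\log\delta+\frac{\tilde c}{n-1}+O(n^{-3/2}\log^3n).$$

The first sentence is Conjecture 1 of LMS. In part (i), sampling error has two opposing effects. It makes the growth factor of the slope random, which lowers log growth by $\sigma^2/(2N)$. It is also persistent, so favorable errors compound and raise growth by $b/N$. The first effect dominates at every parameter value.

## 3 Retraining at and above the Frontier

The exponent describes products of coefficient matrices. This section turns to the slope that the modeler actually deploys.

### 3.1 Stationarity and divergence

If $\gamma_n<0$, the series

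$$W_t^*=\sum_{s\le t}P_{t,s}e_1g_{s-1}\tag{5}$$

converges absolutely almost surely and is the unique causal stationary solution of (1). This is Theorem 8 of LMS. It applies the result of Brandt (1986) and Bougerol and Picard (1992), which needs only stationary ergodic coefficients with finite logarithmic moments. We prove the converse.

**Theorem 3** (Divergence of the retrained model)**.** *Fix $n\ge2$ and any nonanticipative initial state.*

*(i) If $\gamma_n\ge0$, then $|W_t|\to\infty$ in probability. In particular, no causal stationary solution exists.*

*(ii) If $\gamma_n>0$, then $t^{-1}\log|\lambda_t|\to\gamma_n$ almost surely.*

Exponential growth thus cannot hide in the capital coordinates. An auditor who sees only the archive of slopes observes the full rate.

**Corollary 1** (Phase diagram)**.** *Fix the primitives. For all sufficiently large $n$, retraining has a causal stationary solution if $k\le k_c$, and $|\lambda_t|\to\infty$ exponentially almost surely if $k>k_c$. If instead $k=k_c(1+\tau/n)$ with $\tau$ fixed, then $n\gamma_n\to\omega\tau-c$, with $\omega$ and $c$ evaluated at $k_c$.*

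The finite-panel threshold therefore lies above the population frontier by about $k_cc/(\omega n)$. Durability is essential for this conclusion. Without it, the critical slope accumulates a positive drift and diverges.

### 3.2 The stationary law near the frontier

**Theorem 4** (Critical distribution)**.** *Evaluate $\omega$, $\sigma^2$, $b$, and $c$ at $k_c$. Let $k=k_c(1+\tau/n)$ with $\omega\tau<c$, and let $\lambda^*$ be the stationary slope. Then*

$$\frac{\lambda^*}n\Rightarrow\frac{2\rho\omega}{\sigma^2\,\mathcal G_\alpha},\qquad \alpha=\frac{2(c-\omega\tau)}{\sigma^2},$$

*where $\mathcal G_\alpha$ is a gamma variable with shape $\alpha$ and unit scale. At $k=k_c$, $\alpha=1-2b/\sigma^2\in(0,1]$, so the limit has infinite mean.*

At the frontier, only sampling noise holds the slope down. A lender that doubles its panel halves this restoring force and roughly doubles the typical slope.

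## 4 Conclusion

The population frontier is the exact boundary of stability for large panels, and the boundary itself belongs to the stable side. Stability there offers little comfort, because the stationary slope grows with the panel and has a heavy-tailed limit. We have not determined the rate of convergence at the single gain where $\mu=\delta$, which lies strictly inside the stable region. The finite-panel results also rely on Gaussian primitives, and they do not locate the threshold for small panels.

## References

Boenkost, Florin, and Götz Kersting. 2021. Haldane's asymptotics for supercritical branching processes in an iid random environment. arXiv:2109.10684.

Bougerol, Philippe, and Nico Picard. 1992. Strict stationarity of generalized autoregressive processes. *Annals of Probability* 20(4): 1714–1730.

Brandt, Andreas. 1986. The stochastic equation $Y_{n+1}=A_nY_n+B_n$ with stationary coefficients. *Advances in Applied Probability* 18(1): 211–220.

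Brown, Gavin, Shlomi Hod, and Iden Kalemaj. 2022. Performative prediction in a stateful world. *Proceedings of AISTATS*, PMLR 151: 6045–6061.

Carbery, Anthony, and James Wright. 2001. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters* 8(3): 233–248.

Derrida, Bernard, and Elizabeth Gardner. 1984. Lyapounov exponent of the one dimensional Anderson model: Weak disorder expansions. *Journal de Physique* 45: 1283–1295.

Dolph, Charles L. 1949. Nonlinear integral equations of the Hammerstein type. *Transactions of the American Mathematical Society* 66: 289–307.

Dufresne, Daniel. 1990. The distribution of a perpetuity, with applications to risk theory and pension funding. *Scandinavian Actuarial Journal*: 39–79.

Farina, Gabriele, and Juan Carlos Perdomo. 2026. The stability of online algorithms in performative prediction. arXiv:2602.24207.

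Froyland, Gary, Cecilia González-Tokman, and Anthony Quas. 2015. Stochastic stability of Lyapunov exponents and Oseledets splittings for semi-invertible matrix cocycles. *Communications on Pure and Applied Mathematics* 68(11): 2052–2081.

Hardt, Moritz. 2026. Retraining seeks stable signals. arXiv:2607.15623.

Ledrappier, François, and Lai-Sang Young. 1991. Stability of Lyapunov exponents. *Ergodic Theory and Dynamical Systems* 11(3): 469–484.

Livdan, Dmitry, Bernardo Maciel, and Norman Schürhoff. 2026. Self-fulfilling accuracy. Working paper, October 31.

Mahrous, Ahmed, and Roberto Di Pietro. 2026. The reflexivity threshold: A phase transition for multi-agent performative prediction. arXiv:2610.29577.

Móricz, Ferenc. 1976. Moment inequalities and the strong laws of large numbers. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 35: 299–314.

Perdomo, Juan, Tijana Zrnic, Celestine Mendler-Dünner, and Moritz Hardt. 2020. Performative prediction. *Proceedings of ICML*: 7599–7609.

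Schulz-Baldes, Hermann. 2004. Perturbation theory for Lyapunov exponents of an Anderson model on a strip. *Geometric and Functional Analysis* 14: 1089–1117.

## Appendix A Proofs

Besides textbook results, we use four facts.

- **(F1)** A nonzero polynomial $p$ of degree at most five in a standard Gaussian vector of any dimension satisfies $\Pr(|p|\le s\|p\|_2)\le Cs^{1/5}$, with $C$ absolute (Carbery and Wright, 2001).
- **(F2)** If $S_0=0$ and $\mathbb E(S_j-S_i)^4\le K(j-i)^2$ for all $i<j$, then $\mathbb E\max_{i\le j}S_i^4\le CKj^2$ (Móricz, 1976).
- **(F3)** For a standard Brownian motion $\mathcal B$ and $\bar c>0$, the integral $\int_0^\infty\exp(\sigma\mathcal B_s-\bar cs)\,ds$ has the law of $2/(\sigma^2\mathcal G_{2\bar c/\sigma^2})$ (Dufresne, 1990).
- **(F4)** Suppose a stationary Gaussian sequence has spectral density at least $c_0$, normalized so that unit white noise has density one. Then any finitely many terms have conditional covariance at least $c_0I$ given any of the others. Indeed, every finite linear combination has variance at least $c_0$ times the sum of its squared coefficients.

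**Proof of Theorem 1.** *Part (i).* The stability equation is of Hammerstein type, for which one-sided conditions are classical (Dolph, 1949). For centered $g$, let $H_t=\sum_{j\ge0}\delta^jg(X_{t-j})$. Then $\mathcal Kg=\mathbb E[H_0\mid X_0]$ and $g(X_0)=H_0-\delta H_{-1}$. Hence

$$\langle g,\mathcal Kg\rangle=\mathbb E[(H_0-\delta H_{-1})H_0]\ge(1-\delta)\mathbb EH_0^2\ge(1-\delta)\max\{\|\mathcal Kg\|^2,\|g\|^2/4\}.$$

The bounded operator $\mathcal K$ fixes constants and preserves centered functions. It is therefore coercive and invertible, and $k_c\ge1-\delta$.

The operator $T=\mathcal K^{-1}-\bar kI$ satisfies $\langle m,Tm\rangle\ge(k_c-\bar k)\|m\|^2$, so $\|I-\tau T\|<1$ for small $\tau>0$. The scalar map $s\mapsto s+\tau(\bar ks-f(s))$ has derivative at least one, so it has a 1-Lipschitz inverse $R$. Thus

$$m\longmapsto R\big((I-\tau T)m+\tau\mathcal K^{-1}u\big)$$

is a contraction of $L^2$. Its fixed-point equation is $f(m)=\mathcal K^{-1}(m-u)$, which is stability.

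*Part (ii).* Here $\mathbb E[g(X_{t-j})\mid X_t=x]=\mathbb Eg(r_jx+(1-r_j^2)^{1/2}Z)$ with $Z$ standard normal. The Hermite polynomial of degree $i\ge1$ is thus an eigenfunction of $\mathcal K$ with eigenvalue $\sum_j\delta^jr_j^i\ge1$. The largest occurs at $i=1$, which gives the formula for $k_c$ and $\|\mathcal K\|=1/k_c$. If $f(s)=k_cs$, stability would imply $\mathbb E[Xm]=\rho+\mathbb E[Xm]$, which is impossible.

If $0\le f'\le\bar k<k_c$, then $m\mapsto u+\mathcal Kf(m)$ is a contraction. The operator $\mathcal K$ maps functions with difference quotients in $[0,L]$ to functions with difference quotients in $[0,L/k_c]$. The contraction therefore preserves the closed set of functions with difference quotients in $[\rho,\rho/(1-\bar k/k_c)]$, and $m^*$ lies in this set.

*Part (iii).* Take $\rho=1/2$ and $\delta=\phi=0.99$. Let $\beta:\mathbb R\to[0,1]$ be continuous, supported in $[1,2]$, and equal to one on $[1.1,1.9]$. For $R,\tau>0$, put $g(x)=-\tau\int_0^x\beta(s/R)\,ds$ and $m=u+\mathcal Kg$. Then $m'=1/2-\tau H$, where

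$$H(x)=\sum_{j\ge0}\delta^jr_j\,\mathbb E\beta\big([r_jx+(1-r_j^2)^{1/2}Z]/R\big)$$

is bounded, continuous, and integrable. As $R\to\infty$, $H(Rx)\to\sum_j\delta^jr_j\beta(r_jx)$ uniformly in $x$. This limit is at most one for $x\le2$. At $x=3.8$, the terms $j=1,\dots,5$ alone exceed two. We can therefore fix $R$ and $\eta>0$ with $\sup H>\sup_{x\le2R+\eta}H(x)$.

Take $\tau$ slightly above $\tau_0=1/(2\sup H)$. Then $m'<0$ somewhere. On $(-\infty,2R+\eta]$, $m'$ exceeds a positive constant that does not depend on $\tau$. The negative part of $m'$ has integral at most $(\tau-\tau_0)\int H$, so $m(x)>m(2R)$ for all $x>2R$.

Define $f=g\circ m^{-1}$ on $(-\infty,m(2R)]$ and extend it as a constant. Since $g$ is constant on $[2R,\infty)$, the function $f$ is bounded, nonincreasing, and continuously differentiable, with $f(m)=g$. Thus the nonmonotone function $m$ is the stable predictor. □

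**Proof of Lemma 1.** Take $t=1$ and condition on all other features. We may assume that $A_1$ and $A_2$ are nonzero. Their top singular vectors provide unit vectors $u=(u_0,u_1')'$ and $v=(v_0,v_1')'$, fixed under the conditioning, with

$$\|A_1B_2B_1A_2\|\ge\|A_1\|\|A_2\|\,|u'B_2B_1v|.$$

Multiplying out (1) shows that $p=|x_1|^2|x_2|^2u'B_2B_1v$ equals

$$p(x_1,x_2)=(u_0x_2+|x_2|^2u_1)'(kx_2x_1'+\delta|x_1|^2I)(kv_0x_1+\delta v_1),$$

a polynomial of degree at most five. Its components of bidegrees $(3,1)$, $(2,1)$, $(3,2)$, and $(1,3)$ in $(x_1,x_2)$ are

$$k\delta u_0v_0|x_1|^2x_1'x_2,\qquad \delta^2u_0|x_1|^2v_1'x_2,\qquad k\delta v_0|x_1|^2|x_2|^2u_1'x_1,\qquad k\delta|x_2|^2(u_1'x_2)(v_1'x_1).$$

They all vanish only if $uv'=0$, so $p\not\equiv0$. A rotation places $u_1$ and $v_1$ in a fixed subspace of dimension $\min\{N,2\}$. Restricting $p$ to that subspace and using compactness in $(u,v)$, we find a point of the unit ball at which $|p|\ge c_0>0$, with $c_0$ independent of $N$, $u$, and $v$.

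The feature has spectral density at least $(1-\phi)/(1+\phi)$. By (F4), conditionally $(x_1,x_2)=\bar x+N^{-1/2}TZ$, where $Z$ is standard Gaussian in $\mathbb R^{2N}$, $\|T^{-1}\|\le C$, and $\mathbb E|\bar x|^2\le2$. The point just found corresponds to a value $Z=\zeta$ with $|\zeta|\le C\sqrt N(1+|\bar x|)$.

There are at most $CN^5$ orthonormal Hermite polynomials of degree at most five, and each is bounded at $\zeta$ by $C(1+|\zeta|)^5$. Expanding $p$ in them and applying Cauchy–Schwarz gives $c_0\le CN^5(1+|\bar x|)^5\|p\|_2$, where the norm is conditional. By (F1), the conditional probability of $|p|\le s$ is at most $CN(1+|\bar x|)s^{1/5}$. Hence $\Pr(|p|\le s)\le CNs^{1/5}$. Since $\mathbb E|x_1|^2|x_2|^2\le3$,

$$\Pr(|u'B_2B_1v|<s)\le\Pr(|p|\le s^{5/6})+\Pr(|x_1|^2|x_2|^2>s^{-1/6})\le CNs^{1/6}.$$

The constants are locally uniform in $k>0$. □

**Proof of Proposition 1.** Since $\|B_t\|\le C(|x_t|+|x_t|^{-1})$ and $N|x_t|^2\sim\chi^2_N$, we have $\mathbb E(\log^+\|B_t\|)^2\le C$ and $\gamma_n\le C$. Integrating the tail in Lemma 1 shows that the loss

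$$\log^+\frac{\|A_1\|\|A_2\|}{\|A_1B_{t+1}B_tA_2\|}$$

has $L^2$ norm at most $C\log n$. In particular, all finite products are nonzero almost surely, and

$$\Lambda_{l+m+2}\ge\Lambda_l+\Lambda_m-C\log n.$$

By induction, $\Lambda_{j(m+2)}\ge j(\Lambda_m-C\log n)$. Letting $j\to\infty$ gives $(m+2)\gamma_n\ge\Lambda_m-C\log n$. This proves the upper bound on $\Lambda_m$ and, at $m=0$, gives $\gamma_n\ge-C\log n$. The lower bound on $\Lambda_m$ is subadditivity.

Taking $A_2=v$ gives $\Lambda_{m-2}-C\log n\le\mathbb E\log|P_{m+1,1}v|\le\Lambda_m$. Finally, both choices of $Z$ lie between $\sum_{t=1}^m\log^+\|B_t\|$ and minus a sum of $m/2$ losses. This gives the second-moment bound. □

**Notation for the expansion.** Put $\epsilon=N^{-1/2}\log N$ and $\Xi_{t,s}=x_t'x_s-r_{|t-s|}$. Let $\mathcal E$ be the event that

$$|\Xi_{t-i,t-j}|\le(1+i+j)\epsilon\quad\text{and}\quad|g_t-\rho|\le\epsilon\qquad\text{for all }|t|\le2N^2\text{ and }i,j\ge0.$$

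Both $\Xi_{t,s}$ and $|x_t|^2(g_t-\rho)$ are averages of $N$ independent centered subexponential variables. Bernstein's inequality and a union bound give $\Pr(\mathcal E^c)\le CN^2\exp(-\log^2N/C)$. By Cauchy–Schwarz, a variable whose $L^2$ norm is polynomially bounded in $N$ contributes less than any power of $1/N$ to an expectation on $\mathcal E^c$. Statements on $\mathcal E$ concern large $n$ and products of matrices dated in $[-2N^2,2N^2]$.

The response of the slope to a unit impulse is $G_{t,s}=e_1'P_{t,s}e_1$. Eliminating capital from (1) gives

$$G_{t+1,s}=\sum_{j=0}^{t-s}k\delta^j\frac{x_t'x_{t-j}}{|x_t|^2}G_{t-j,s},\qquad G_{s,s}=1.\tag{A.1}$$

A general homogeneous solution has $z_t=\delta^tz_0+k\sum_{i=1}^t\delta^{t-i}\lambda_ix_i$ and

$$\lambda_t=G_{t,1}\lambda_1+\sum_{s=2}^tG_{t,s}\,\delta^{s-1}\frac{x_{s-1}'z_0}{|x_{s-1}|^2}.$$

On $\mathcal E$, therefore,

$$|G_{m+1,1}|\le\|P_{m+1,1}\|\le Cm^2\max_{1\le s\le t\le m+1}\delta^{m-(t-s)}|G_{t,s}|.\tag{A.2}$$

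For the next two lemmas, suppose $\mu>\delta$. Set $h=k/\mu$, $w=q\phi$, $p_j=hq^jr_j$, and $\nu=hw\bar\rho$. Equation (2) gives

$$1-\sum_{j\ge0}p_j\zeta^{j+1}=\frac{(1-\zeta)(1-\nu\zeta)}{1-w\zeta}.\tag{A.3}$$

Consequently $h=1/(1+\rho a)$, $0\le\nu<q$, $\omega=(1-w)/(1-\nu)\in(0,1]$, and $\omega h=1/M$. The reciprocal of (A.3) has Taylor coefficients $U_i=\omega+(1-\omega)\nu^i$. Set $U_i=0$ for $i<0$, and define the stationary sequences

$$\xi_{t,j}=hq^j(\Xi_{t,t-j}-r_j\Xi_{t,t}),\qquad \chi_t=\omega\sum_{j\ge1}\xi_{t,j},\qquad \chi_{t,i}=\sum_{j\ge1}(U_{i-j-1}-\omega)\xi_{t,j},$$

$$Q_t=\sum_{i\ge1}\chi_{t,i}\chi_{t-i}-\chi_t\Xi_{t,t}-\frac{\chi_t^2}2,\qquad Y_t=\chi_t+Q_t.$$

The bounds in both lemmas are locally uniform in $k$.

**Lemma A.1** (Pathwise expansion)**.** *On $\mathcal E$,*

$$G_{t,s}=U_{t-s}\,\mu^{t-s}\exp\Big(\sum_{i=s}^{t-1}Y_i+O\big(\epsilon+(t-s)\epsilon^3\big)\Big),\tag{A.4}$$

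$$\log\|P_{t,s}\|=(t-s)\log\mu+\sum_{i=s}^{t-1}Y_i+O\big(\log n+(t-s)\epsilon^3\big).\tag{A.5}$$

*Proof.* Fix $s$. Let $\ell_t=\mu^{s-t}G_{t,s}$ for $t\ge s$ and $\ell_t=0$ earlier. By (A.1),

$$\ell_{t+1}=\sum_{j\ge0}p_j\ell_{t-j}+\Delta_t,$$

where $\Delta_t=|x_t|^{-2}\sum_j\xi_{t,j}\ell_{t-j}$ for $t\ge s$, $\Delta_{s-1}=1$, and $\Delta_t=0$ earlier. Thus $\ell_{t-j}=\sum_{i\ge1}U_{i-j-1}\Delta_{t-i}$.

Put $L_t=\sum_{i\ge1}\Delta_{t-i}$ and $D_t=\Delta_t/L_t$, so that $L_s=1$ and $L_{t+1}=(1+D_t)L_t$. Substituting

$$\ell_{t-j}=\omega L_t+\sum_{i\ge1}(U_{i-j-1}-\omega)\Delta_{t-i}$$

into the definition of $\Delta_t$ gives, as long as $L_s,\dots,L_t$ are positive,

$$|x_t|^2D_t=\chi_t+\sum_{i=1}^{t-s}\chi_{t,i}D_{t-i}\frac{L_{t-i}}{L_t}+\frac{\chi_{t,t-s+1}}{L_t}.\tag{A.6}$$

Fix $\varrho\in(\sqrt q,1)$. On $\mathcal E$, $|\xi_{t,j}|\le C(1+j)q^j\epsilon$. Hence $|\chi_{t,i}|\le C\varrho^{2i}\epsilon$, and similarly $|\chi_{t-i}|\le C(1+i)\epsilon$.

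Suppose that $|D_i|\le C_1\epsilon\le1-\varrho$ for $s\le i<t$. Then $0<L_{t-i}/L_t\le\varrho^{-i}$, and (A.6) gives $|D_t|\le C\epsilon+CC_1\epsilon^2$ with $C$ independent of $C_1$. Taking $C_1=2C$ closes the induction for large $n$. It follows that $|L_{t-i}/L_t-1|\le Ci\varrho^{-i}\epsilon$.

Equation (A.6) now yields $D_t=\chi_t+O(\epsilon^2+\epsilon\varrho^{t-s})$. Substitute this back into (A.6) and use $|x_t|^2=1+\Xi_{t,t}$:

$$D_t=\chi_t-\chi_t\Xi_{t,t}+\sum_{i\ge1}\chi_{t,i}\chi_{t-i}+O(\epsilon^3+\epsilon\varrho^{t-s}).$$

Thus $\log(1+D_t)=Y_t+O(\epsilon^3+\epsilon\varrho^{t-s})$, and summing over dates gives $\log L_t$. Also,

$$\frac{\ell_t}{L_t}=\omega+(1-\omega)\sum_{i\ge1}\nu^{i-1}\frac{\Delta_{t-i}}{L_t}=U_{t-s}+O(\epsilon).$$

Since $U_{t-s}\ge\omega>0$, this proves (A.4).

On $\mathcal E$, $Y_i=O(\epsilon)$, so $\log\delta\le\log\mu+Y_i$. Each factor $\delta$ in (A.2) can therefore be replaced by $\mu\exp(Y_i)$ at a date $i$ outside $[s,t)$. Combining this with (A.4) and shifting dates proves (A.5). □

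**Lemma A.2** (Mean and fluctuations)**.** *We have $\mathbb EY_t=-c/N$ and $c>0$. The sums $S_j=\sum_{t=1-j}^0(Y_t-\mathbb EY_t)$ satisfy $\mathbb E\max_{i\le j}S_i^4\le C(j/N)^2$. If $n\to\infty$ and $k$ converges within $\{\mu>\delta\}$, then $S_{\lfloor Ns\rfloor}\Rightarrow\sigma\mathcal B_s$ as processes on compact intervals.*

*Proof. Step 1. The mean.* Because $x_{t-j}-r_jx_t$ is independent of $x_t$, we have $\mathbb E[\xi_{t,j}\mid x_t]=0$. Hence $\mathbb E\chi_t=\mathbb E\chi_t\Xi_{t,t}=0$. Separating the terms $U_{i-j-1}$ and $-\omega$ in $\chi_{t,i}$ gives

$$\mathbb EY_t=\omega\sum_{l,j,j'\ge1}U_{l-1}\,\mathbb E[\xi_{t,j}\xi_{t-j-l,j'}]-\frac12\sum_{l\in\mathbb Z}\mathbb E\chi_0\chi_l.\tag{A.7}$$

In the first sum, the two factors involve disjoint intervals of dates. Wick's formula gives

$$N\,\mathbb E[\xi_{t,j}\xi_{t-j-l,j'}]=2\rho^2\bar\rho h^2\phi^{2l}w^{j+j'}(1-\rho\phi^{2j}).$$

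The sum over $j'$ contributes a factor $a$. The other two sums are

$$\sum_{j\ge1}w^j(1-\rho\phi^{2j})=\frac{a[\bar\rho+(a+\rho)\bar\phi]}{1+a\bar\phi},\qquad \sum_{l\ge1}U_{l-1}\phi^{2l}=\frac{v_\phi(1+a\bar\phi)}{h(M+\bar\rho a\bar\phi)},$$

the latter by (A.3). Since $\omega h=1/M$, the first term in (A.7) equals $b/N$.

For the second term, let $F(\vartheta)=\sum_{j\in\mathbb Z}r_{|j|}\cos j\vartheta$ and $J(\vartheta)=2\sum_{j\ge1}q^j(\cos j\vartheta-r_j)$. By Wick's formula and Parseval's identity, $NM^2\sum_l\mathbb E\chi_0\chi_l$ is half the mean of $F^2J^2$ over the circle. The Fourier coefficients are:

| | At $0$ | At $\pm j$, $j\ge1$ |
|---|---|---|
| $F^2$ | $1+2\rho^2v_\phi$ | $\rho\phi^j[2+2\rho v_\phi+\rho(j-1)]$ |
| $J^2$ | $2v_q+4\rho^2a^2$ | $q^j[2v_q-4\rho a+(j-1)]$ |

The sums of $w^j$, $(j-1)w^j$, and $(j-1)^2w^j$ over $j\ge1$ are $a$, $a^2$, and $a^2(1+2a)$. Half the mean of $F^2J^2$ is therefore

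$$(1+2\rho^2v_\phi)(v_q+2\rho^2a^2)+4\rho a(1+\rho v_\phi)(v_q-2\rho a)+2\rho a^2(1+\rho v_\phi+\rho v_q-2\rho^2a)+\rho^2a^2(1+2a).$$

The relation $w=q\phi$ implies $(1+2a)v_qv_\phi=a^2(1+v_q+v_\phi)$. This reduces the last display to the numerator of (3). Hence $\sum_l\mathbb E\chi_0\chi_l=\sigma^2/N$ and $\mathbb EY_t=-c/N$.

*Step 2. The sign.* Since $v_\phi\bar\phi\le1$, equation (4) gives

$$2bM^2\le4\rho^2\bar\rho^2a^2v_\phi+4\rho^2\bar\rho a^2(a+\rho).$$

Since $q>w$, we have $v_q>w^2/(1-w^2)=a^2/(1+2a)$. Writing $1+2\rho a=\bar\rho+\rho(1+2a)$ then gives

$$v_q(1+2\rho a)^2>a^2[2\rho\bar\rho+\rho^2(1+2a)].$$

Combining these bounds with (3),

$$2cM^2>a^2\big[2\rho\bar\rho+\rho^2(1+2a)+\rho(2-3\rho)+2\rho^2(1-2\rho)a-4\rho^2\bar\rho(a+\rho)\big]=4\rho\bar\rho^2(1+\rho)a^2\ge0.$$

*Step 3. Fluctuations.* Each $\Xi$ is an average of $N$ i.i.d. centered variables. Let $C_{ij}$ and $\kappa_4$ denote the covariances and joint fourth cumulant of one coordinate's contributions to four such averages. Then

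$$\operatorname{Cov}(\Xi_1,\Xi_3)=\frac{C_{13}}N,\qquad \operatorname{Cov}(\Xi_1\Xi_2,\Xi_3\Xi_4)=\frac{C_{13}C_{24}+C_{14}C_{23}}{N^2}+\frac{\kappa_4}{N^3}.$$

By Wick's formula, every term contains a feature autocorrelation linking the two arguments of the covariance. The variable $\chi_t$ is linear in the $\Xi$'s, and $Q_t$ is a homogeneous quadratic in them. Their weights decay geometrically in the largest lag. Hence, for some $\varrho_1<1$,

$$|\mathbb E\chi_0\chi_l|\le CN^{-1}\varrho_1^{|l|},\qquad|\operatorname{Cov}(Q_0,Q_l)|\le CN^{-2}\varrho_1^{|l|}.$$

Thus $\mathbb E(S_j-S_i)^2\le C(j-i)/N$. These sums are $L^2$ limits of Gaussian polynomials of degree at most four, so hypercontractivity gives $\mathbb E(S_j-S_i)^4\le C(j-i)^2/N^2$. This yields the maximal bound by (F2), and tightness by Kolmogorov's criterion.

Over $O(N)$ dates, the centered $Q_t$ contribute variance $O(1/N)$. The sum of $\chi_t$ over $\lfloor Ns\rfloor$ dates is $N^{-1/2}$ times a sum of $N$ i.i.d. processes in $s$, one for each coordinate. These processes have bounded fourth moments and covariance tending to $\sigma^2\min\{s,s'\}$. Lyapunov's central limit theorem gives the finite-dimensional limits. □

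**Proof of Theorem 2.** Set $m=2N^2$.

*Part (i).* Take expectations in (A.5). The event $\mathcal E^c$ is negligible by the second-moment bounds in Proposition 1 and Lemma A.2. Thus

$$\Lambda_m=m(\log\mu-c/N)+O(\log n+m\epsilon^3).$$

Proposition 1 gives the expansion, and Lemma A.2 gives $c>0$.

*Part (ii).* Run the homogeneous recurrence from $\lambda_1=0$ and a fixed unit vector $z_0$. Since $x_t$ has a density given the past, $z_t\ne0$ almost surely. Let $\vartheta_t\in\mathbb R^N$ be the vector of fundamentals, normalized like $x_t$. Put

$$\hat z_t=\frac{z_t}{|z_t|},\qquad l_t=\frac{\lambda_{t+1}}{|z_t|},\qquad \pi_t=\vartheta_t'\hat z_t,\qquad \Gamma_t=\frac{|z_t|}{\delta|z_{t-1}|}.$$

Define $\zeta_{t,1}=(x_t-\phi\vartheta_{t-1})'\hat z_{t-1}$ and $\zeta_{t,2}=(\vartheta_t-\phi\vartheta_{t-1})'\hat z_{t-1}$. Because $\hat z_{t-1}$ is a predetermined unit vector, the pairs $\zeta_t$ are i.i.d. centered Gaussian with covariance $\Omega/N$, and each is independent of the past. From $\Gamma_t\hat z_t=\hat z_{t-1}+\tilde hl_{t-1}x_t$ we obtain

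$$\begin{aligned}
\Gamma_tl_t&=\tilde hl_{t-1}+(\phi\pi_{t-1}+\zeta_{t,1})/|x_t|^2,\\
\Gamma_t\pi_t&=\tilde h(\vartheta_t'x_t)l_{t-1}+\phi\pi_{t-1}+\zeta_{t,2},\\
\Gamma_t^2&=1+2\tilde hl_{t-1}(\phi\pi_{t-1}+\zeta_{t,1})+\tilde h^2l_{t-1}^2|x_t|^2.
\end{aligned}$$

Add to $\mathcal E$ the requirements that $|\pi_0|$, $|\zeta_t|$, and $|\vartheta_t'x_t-\rho|$ be at most $\epsilon$ for $1\le t\le m$. The bound on $\Pr(\mathcal E^c)$ keeps its form. On this event, if $V_{t-1}=(l_{t-1},\pi_{t-1})'$ is $O(\epsilon)$, then $V_t=AV_{t-1}+\zeta_t+O(\epsilon^2)$.

Induction in a norm for which $A$ is a contraction gives $V_t=O(\epsilon)$ and $V_t=V_t^0+O(\epsilon^2)$, uniformly for $t\le m$. Here $V^0_t=AV^0_{t-1}+\zeta_t$ and $V_0^0=V_0$. Consequently,

$$\log\Gamma_t=\tilde hl^0_{t-1}(\phi\pi^0_{t-1}+\zeta_{t,1})+\tfrac12\tilde h^2(l^0_{t-1})^2+O(\epsilon^3).$$

The matrix $N\,\mathbb EV^0_tV_t^{0\prime}$ converges geometrically to $\Sigma$. Summing over dates and discarding $\mathcal E^c$ as before gives

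$$\mathbb E\log|P_{m+1,1}W_1|=m(\log\delta+\tilde c/N)+O(1+m\epsilon^3).$$

Proposition 1 gives the expansion. All entries of $A$ and $\Omega$ are nonnegative and $\Omega_{11}>0$, so $\tilde c>0$.

*The case $\mu=\delta$.* Some unit capital vector is orthogonal to $x_1,\dots,x_{N-1}$. Each of $B_1,\dots,B_{N-1}$ multiplies it by $\delta$, so $\Lambda_{N-1}\ge(N-1)\log\delta$. By Proposition 1, $\liminf_n\gamma_n\ge\log\delta$.

The upper bound is Theorem 9 of LMS, and it also follows directly. Equation (2) says that $\sum_jk\delta^jr_j\mu^{-j-1}=1$. Fix $\mu'>\delta$. On $\mathcal E$, for large $n$,

$$\sum_{j\ge0}k\delta^j\frac{|x_t'x_{t-j}|}{|x_t|^2}(\mu')^{-j-1}\le1.$$

Induction in (A.1) gives $|G_{t,s}|\le(\mu')^{t-s}$. Then (A.2) gives $\gamma_n\le\Lambda_m/m\le\log\mu'+o(1)$. Let $\mu'\downarrow\delta$. □

**Proof of Theorem 3.** Let $\mathcal H$ be generated by all features, the primitives through date zero, and $W_1$. The residual of $\theta_t$ given all features is stationary Gaussian and independent of the features. Its spectral density is $\bar\rho F_\theta/(\bar\rho+F_\theta)$, where $F_\theta$ is that of $\theta_t$. This is bounded away from zero if $\rho<1$. If $\rho=1$, then $\sigma_\varepsilon^2>0$.

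Apply (F4) to this residual or to the shocks. Given $\mathcal H$, the variables $g_1,g_2,\dots$ are then jointly Gaussian with covariance at least $c_0\operatorname{diag}(|x_t|^{-2})$, where $c_0>0$ may depend on $n$. Since

$$W_t=P_{t,1}W_1+\sum_{s=2}^tP_{t,s}e_1g_{s-1},\tag{A.8}$$

the state is conditionally Gaussian, with

$$\operatorname{Var}(W_t\mid\mathcal H)\succeq c_0\sum_{s=2}^t|x_{s-1}|^{-2}P_{t,s}e_1e_1'P_{t,s}'.\tag{A.9}$$

*Part (i).* Let $\mathcal C_t$ be the sum in (A.9) extended to all $s\le t$. If its trace is finite at date $t$, it is finite at date $t+1$. By ergodicity, finiteness has probability zero or one.

Suppose it has probability one. Then

$$\mathcal C_{t+n}=P_{t+n,t}\,\mathcal C_tP_{t+n,t}'+\mathcal D_t,$$

where $\mathcal D_t$ collects the terms with $t<s\le t+n$. For $s=t+n$, the vector $P_{t+n,s}e_1$ is $e_1$. For each smaller $s$, its capital component is a nonzero multiple of $x_s$ plus a combination of $x_{s+1},\dots,x_{t+N}$. The vectors $x_{t+1},\dots,x_{t+N}$ almost surely form a basis. Hence $\mathcal D_t$ is positive definite, and so is every $\mathcal C_t$.

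It follows that $T_t=\mathcal C_{t+n}^{-1/2}P_{t+n,t}\mathcal C_t^{1/2}$ has norm strictly below one. Telescoping gives

$$\log\|P_{jn,0}\|\le\sum_{i=0}^{j-1}\log\|T_{in}\|+\tfrac12\log\|\mathcal C_{jn}\|+\tfrac12\log\|\mathcal C_0^{-1}\|.$$

Divide by $j$. The last two terms vanish in probability by stationarity. The primitives are mixing, so the ergodic and subadditive ergodic theorems give $n\gamma_n\le\mathbb E\log\|T_0\|<0$.

If $\gamma_n\ge0$, the trace of $\mathcal C_0$ is therefore infinite almost surely. By stationarity, the trace of the right side of (A.9) tends to infinity in probability. So does the largest eigenvalue of the conditional variance of $W_t$. Conditional Gaussianity gives $\Pr(|W_t|\le R)\to0$ for every $R$. A causal stationary solution would provide a nonanticipative initial state that contradicts this limit.

*Part (ii).* By (A.9), the conditional standard deviation of $\lambda_t$ is at least $\sqrt{c_0}|G_{t,2}|/|x_1|$. Hence

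$$\Pr\big(|\lambda_t|<t^{-2}|G_{t,2}|/|x_1|\big)=O(t^{-2}).$$

Apply Lemma 1 at each end of $G_{t,2}=e_1'B_{t-1}B_{t-2}P_{t-2,4}B_3B_2e_1$, with $s=t^{-12}$. This gives

$$\Pr\big(|G_{t,2}|<t^{-24}\|P_{t-2,4}\|\big)=O(t^{-2}).$$

Borel–Cantelli and the subadditive ergodic theorem imply $\liminf_tt^{-1}\log|\lambda_t|\ge\gamma_n$ almost surely.

For the upper bound, fix $m$ and partition the positive dates into blocks of length $m$. Each $P_{t,s}$ consists of whole blocks and at most $2m$ further factors. By the ergodic theorem, the log norms of any $j$ consecutive blocks before date $t$ sum to $j\Lambda_m+o(t)$, uniformly. Integrability gives $\max_{1\le s\le t}(\log^+\|B_s\|+\log^+|g_s|)=o(t)$ almost surely. Since $\Lambda_m>0$, equation (A.8) yields $\limsup_tt^{-1}\log|W_t|\le\Lambda_m/m$. Let $m\to\infty$. □

**Proof of Corollary 1.** For $k\ne k_c$, the limit in Theorem 2 has the sign of $k-k_c$. At $k=k_c$, we have $\mu=1>\delta$, so $n\gamma_n\to-c<0$. Equation (5) and Theorem 3 give the first claim.

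Differentiating (A.3) at $\zeta=1$ gives $\sum_j(j+1)p_j=1/\omega$. Implicit differentiation of $\sum_jk\delta^jr_j\mu^{-j-1}=1$ then gives $d\log\mu/d\log k=\omega$. Thus $n\log\mu\to\omega\tau$ when $k=k_c(1+\tau/n)$. The local uniformity in Theorem 2(i) completes the proof. □

**Proof of Theorem 4.** Put $\bar c=c-\omega\tau>0$ and $\bar c_n=-N(\log\mu+\mathbb EY_t)$. As in Corollary 1, $\bar c_n\to\bar c$, and the stationary solution exists for large $n$.

Take $m=2\lceil N^{5/4}\rceil$, so that $m\epsilon^3\to0$ and $\log n=o(m/N)$. With $t_i=1-im$, define

$$\Pi_i=P_{t_{i-1},t_i},\qquad F_i=\sum_{t_i<s\le t_{i-1}}P_{t_{i-1},s}e_1g_{s-1}.$$

Then (5) reads $W_1^*=F_1+\sum_{j\ge1}\Pi_1\cdots\Pi_jF_{j+1}$.

*Step 1. The most recent block.* On $\mathcal E$, equation (A.4) gives

$$\frac{e_1'F_1}N=\frac{\rho+o(1)}N\sum_{j=0}^{m-1}U_j\exp(S_j-\bar c_nj/N).$$

Fix $T\ge1$. By Lemma A.2 and $U_j\to\omega$, the part with $j\le TN$ converges in law to $\rho\omega\int_0^T\exp(\sigma\mathcal B_s-\bar cs)\,ds$.

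Apply the maximal bound of Lemma A.2 to each range $2^iTN\le j\le2^{i+1}TN$ and sum over $i$. Outside an event of probability $CT^{-2}$, we have $|S_j|\le\bar cj/(4N)$ for all $j\ge TN$. The part with $j>TN$ is then at most $C\exp(-\bar cT/2)$. Letting $n\to\infty$ and then $T\to\infty$, (F3) gives the asserted limit for $e_1'F_1/N$.

*Step 2. Earlier blocks.* Define the stationary nonnegative sequence

$$H_i=\Big|\frac Nm\log\|\Pi_i\|+\bar c\Big|+\frac Nm\log^+|F_{i+1}|.$$

On $\mathcal E$, equation (A.5) gives $\log\|\Pi_1\|=-\bar c_nm/N+S_m+O(\log n)$. The vector $F_1$ is the state reached from zero over one block. On $\mathcal E$ its norm is at most $Cm^2$ times the largest $G_{t,s}$ within the block. By (A.4) and $\bar c_n>0$,

$$\log^+|F_1|\le C\log n+2\max_{j\le m}|S_j|.$$

Both $\log\|\Pi_1\|$ and $\log^+|F_1|$ have polynomially bounded $L^2$ norms. For the first, use Proposition 1. The second is at most $\log m$ plus the sum of $\log^+\|B_t\|+\log^+|g_t|$ over the block. Since $\mathbb E\max_{j\le m}|S_j|\le C(m/N)^{1/2}$, it follows that $\mathbb EH_1\to0$.

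The maximal ergodic inequality gives

$$\Pr\Big(\sup_{j\ge1}\frac1j\sum_{i=1}^jH_i>\frac{\bar c}2\Big)\le\frac{2\,\mathbb EH_1}{\bar c}\longrightarrow0.$$

Outside this event, $|\Pi_1\cdots\Pi_jF_{j+1}|\le\exp(-\bar cjm/(2N))$ for every $j\ge1$. Thus $W_1^*-F_1\to0$ in probability, which proves the limit. At $\tau=0$, $c>0$ and $b\ge0$ give $0<\alpha\le1$. □

## Appendix B Numerical Details

This appendix compares the formulas with the simulations in Appendix B of LMS. No proof depends on these comparisons. Their calibration is $\rho=0.5$, $\delta=0.8$, and $\phi=0.875$, so $k_c=6/13$.

**Table B.1: Lyapunov exponents at $n=200$**

| $k$ | Large-panel limit | With $1/n$ correction | LMS simulation |
|---|---|---|---|
| 0.05 | −0.22314 | −0.22294 | −0.22295 |
| 0.30 | −0.12694 | −0.12845 | −0.12849 |
| 0.44 | −0.01674 | −0.01784 | −0.01784 |
| 6/13 | 0 | −0.00107 | −0.00107 |
| 0.50 | 0.02967 | 0.02865 | 0.02865 |

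**Zero crossings.** At $k_c$, the constants are $\omega=0.3578$, $\sigma^2=0.6970$, and $c=0.2135$. The predicted threshold is $k_c+0.2754/(n-1)$. For $n=100$, $200$, and $1000$, this gives $0.46432$, $0.46292$, and $0.46181$. LMS estimate $0.46444$, $0.46292$, and $0.46179$, and each prediction lies inside their 95% interval. At $n=25$ the first-order prediction, $0.47301$, falls short of their estimate of $0.47628$.

**The critical slope.** At $k_c$, Theorem 4 has $\alpha=0.61$, with median about $1.57n$ and 90th percentile about $26n$. For $n=200$ these are $314$ and $5{,}200$, against simulated values of $317$ and $4{,}256$ after 20,000 updates. For $n=50$ they are $78$ and $1{,}300$, against $66$ and $1{,}274$.
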